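# Lagged Gains: A Short Proof of the DASH Guarantees for Distributed Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Dey, Chen and Kuhnle states that a monotone submodular function can be maximized under a cardinality constraint with expected ratio $\frac12(1-1/e-\varepsilon)$, using one MapReduce (MR) round and $O(\varepsilon^{-2}\log k\log(n/\varepsilon))$ adaptive rounds. We give a short, self-contained proof. We keep their distributed algorithm R-DASH and replace its threshold subroutine by a single scan in random order, in which the $i$-th element is tested against the solution as it stood at time $(1-\delta)i$. Consistency and low adaptivity can be read off from this rule, and a symmetry argument bounds the loss caused by the lag. The proof uses no concentration inequality, no failure event and no continuous extension. The same scan gives the ratios $1-1/e-\varepsilon$ of G-DASH and $3/8-\varepsilon$ of T-DASH, the latter without data duplication.

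## 1 Introduction

Many summarization and influence problems ask for a small set of high value under diminishing returns. Let $\mathcal N$ be a ground set of size $n$ and let $f:2^{\mathcal N}\to\mathbb R_+$. Write $S+x=S\cup\{x\}$ and $\Delta(x\mid S)=f(S+x)-f(S)$. The function $f$ is monotone and submodular if the gain $\Delta(x\mid S)$ is nonnegative and does not increase as $S$ grows. For such a function,

$$f(X)-f(S)\le\sum_{x\in X}\Delta(x\mid S)\qquad\text{for all }X,S\subseteq\mathcal N. \tag{1}$$

Given $1\le k\le n$, submodular maximization under a cardinality constraint (SMCC) asks to approximate

$$\mathrm{OPT}=\max\{f(S):S\subseteq\mathcal N,\ |S|\le k\}.$$

Two issues arise on large instances.

**Issue 1. The data do not fit on one machine.** Barbosa et al. [3] partition the data at random, run the greedy algorithm on each part, and run it again on the union of the results. This gives ratio $\frac12(1-1/e)$. Related MR algorithms appear in [4, 12, 13, 14]. The model is recalled in Appendix A.

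**Issue 2. The greedy algorithm is sequential.** It needs $k$ rounds of oracle queries. Threshold procedures such as that of Chen et al. [6] need only logarithmically many. They repeatedly filter the candidates, permute them, test prefixes of the permutation and add a selected prefix.

Dey, Chen and Kuhnle [8] address both issues by running such a procedure on every machine. Their main result is the guarantee for R-DASH ([8, Theorem 1], as restated in their Appendix E). They also give two variants, G-DASH and T-DASH.

**Table 1:** Bounds for R-DASH. Each row has ratio $\frac12(1-1/e-\varepsilon)$ and the same communication pattern.

| Reference | Adaptivity | Subroutine |
|---|---|---|
| Original version [8] | $O(\varepsilon^{-2}\log k\log(n/\varepsilon))$ | may fail; consistency claim withdrawn in [7] |
| Journal version [7] | $O(\varepsilon^{-4}\log k\log n)$ | may fail; consistent |
| Theorem 1 below | $O(\varepsilon^{-2}\log k\log n)$ | never fails; consistent |

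**Technical Challenges.** The analysis of [3] needs the local algorithm to be *consistent*: elements that it rejects must not influence its output. Prefix selection makes this delicate, because a rejected element can change which prefix is selected. In fact, the journal version [7] reports that the original subroutine is not consistent, and replaces it.

That repaired proof is the simplest earlier one we know. It establishes consistency by a four-part induction over three coupled runs. It establishes progress by tail bounds for dependent Bernoulli trials and a union bound over prefixes, and it needs a further argument for the probability of termination. All of this work comes from prefix selection.

**Question.** *Can a threshold procedure have logarithmic adaptivity without ever selecting a prefix?*

**Contributions.**

- We give such a procedure, SCAN, and analyze it in Lemma 1. It tests each element once, so a rejected element leaves no trace.
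- We prove the R-DASH guarantee with the ratio, adaptivity and communication claimed in [8] (Theorem 1). The whole proof consists of Section 2 and Section 3.1, and it invokes no outside result. As in [7], the distributed algorithm is kept and its subroutine is replaced.
- We derive the ratios of G-DASH and T-DASH from the same lemmas (Theorems 2 and 3).

The closest precedent for SCAN that we know is the parallel set cover algorithm of Dhulipala et al. [9], which samples at slowly increasing rates fixed in advance. Geometrically growing prefixes of a random order appear in Blelloch et al. [5]. Kazemi et al. [11] use geometrically growing batches for submodular functions, but test each batch. We have not found the lag rule or the proof of Lemma 1(d) elsewhere. The outer arguments are known: descending thresholds are from [2], the greedy recursion is from [15], and the random partition argument is from [3].

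## 2 Consistent Procedures with Lagged Gains

This section analyzes the two procedures that run inside a machine. Throughout, $\varepsilon\in(0,1)$ and $\delta=\varepsilon/6$. Logarithms inside $O(\cdot)$ are taken to be at least $1$.

### 2.1 Random Orders

As in [4, 8], the randomness is an explicit input. It consists of uniformly random orderings $\sigma=(v_1,\dots,v_n)$ of the whole ground set, which lets us compare runs on different subsets. A machine that holds $A\subseteq\mathcal N$ only draws distinct random positions in $\{1,\dots,n\}$ for the elements of $A$. The rest of $\sigma$ exists only in the analysis. Different machines use independent orderings.

### 2.2 Lagged Threshold (SCAN) Algorithm

> **Algorithm 1** $\mathrm{SCAN}(A,S_0,\tau,\sigma)$
>
> **Input:** candidates $A$, initial solution $S_0$ with $|S_0|\le k$, threshold $\tau\ge0$, ordering $\sigma=(v_1,\dots,v_n)$
>
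> 1. For $i=1,\dots,n$:
>    - if $v_i\in A\setminus S_0$, $\ |S_{i-1}|<k$ and $\Delta(v_i\mid S_{\lfloor(1-\delta)i\rfloor})\ge\tau$, set $S_i\leftarrow S_{i-1}+v_i$;
>    - otherwise set $S_i\leftarrow S_{i-1}$.
> 2. Return $S_n$.

An added element $v_i$ is called a *pick*. It is *good* if its actual gain $\Delta(v_i\mid S_{i-1})$ is at least $\tau$, and *bad* otherwise.

**Lemma 1.** *Let $S=\mathrm{SCAN}(A,S_0,\tau,\sigma)$.*

*(a) The scan needs at most $2|A|$ queries and $O(\delta^{-1}\log n)$ adaptive rounds.*

*(b) If $|S|<k$, then $\Delta(x\mid S)\le\tau$ for all $x\in A$.*

*(c) If $x\notin\mathrm{SCAN}(A+x,S_0,\tau,\sigma)$, then the runs on $A$ and $A+x$ make the same picks.*

*(d) If $\sigma$ is uniformly random, then $\mathbb E[\#\text{bad picks}]\le\delta\,\mathbb E[\#\text{picks}]$.*

**Proof.** (a) Let $u$ be the first undecided position, so that $S_0,\dots,S_{u-1}$ are known. One round evaluates the gain tests at all undecided positions $i<u/(1-\delta)$, and the other two conditions need no queries. Thus each round finishes the scan or multiplies $u$ by at least $1/(1-\delta)$. Each element of $A$ needs at most one test, which costs two queries.

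(b) Elements of $S$ have gain $0$. Every element of $A\setminus S$ failed its gain test against a subset of $S$.

(c) We may assume $x\notin A$. Neither run adds anything at the position of $x$, and both apply the same rule at every other position.

(d) For $0\le j<i\le n$, consider the event

$$E_{i,j}=\{\,v_i\in A\setminus S_0,\quad |S_j|<k,\quad \Delta(v_i\mid S_j)\ge\tau\,\}.$$

The elements $v_1,\dots,v_j$ determine $S_j$, and given these elements, each later $v_i$ is uniform among the remaining ones. Hence $h_j=\Pr[E_{i,j}]$ does not depend on $i$. Since $E_{n,j+1}\subseteq E_{n,j}$, we have $h_0\ge h_1\ge\dots\ge h_{n-1}$.

By submodularity, $v_i$ is a good pick exactly when $E_{i,i-1}$ occurs. It is a pick only if $E_{i,\lfloor(1-\delta)i\rfloor}$ occurs. As $h$ is nonincreasing,

$$\mathbb E[\#\text{picks}]\le\sum_{i=1}^n h_{\lfloor(1-\delta)i\rfloor}\le\int_0^n h_{\lfloor(1-\delta)t\rfloor}\,dt\le\frac1{1-\delta}\sum_{j=0}^{n-1}h_j=\frac{\mathbb E[\#\text{good picks}]}{1-\delta}.$$

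Rearranging gives (d). ∎

### 2.3 Scan Greedy (SG) Algorithm

The greedy procedure calls SCAN with descending thresholds. Let $L=\lceil\delta^{-1}\ln(2k)\rceil$, and let $\mathbf q=(\sigma_0,\dots,\sigma_L)$ consist of independent uniformly random orderings.

> **Algorithm 2** $\mathrm{SG}(A,\mathbf q)$
>
> 1. Set $S\leftarrow\emptyset$ and $\Gamma\leftarrow\max_{x\in A}\Delta(x\mid\emptyset)$, with $\Gamma=0$ if $A=\emptyset$.
> 2. For $t=0,\dots,L$: set $\tau_t\leftarrow(1-\delta)^t\Gamma$ and $S\leftarrow\mathrm{SCAN}(A,S,\tau_t,\sigma_t)$.
> 3. Return $S$.

**Guarantees.** By Lemma 1(a), SG always uses $O(\varepsilon^{-2}\log k\log n)$ adaptive rounds and $O(\varepsilon^{-1}|A|\log k)$ queries.

**Consistency.** The elements that SG would reject if offered one at a time form the set

$$\mathrm{Rej}(A,\mathbf q)=\{x\in\mathcal N:x\notin\mathrm{SG}(A+x,\mathbf q)\}.$$

The output of SG competes with these elements as well as with those of $A$.

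**Lemma 2.** *Fix $A\subseteq\mathcal N$. Let $X\subseteq A\cup\mathrm{Rej}(A,\mathbf q)$ be a set of at most $k$ elements, which may depend on $\mathbf q$. Then*

$$\mathbb E[f(\mathrm{SG}(A,\mathbf q))]\ge(1-1/e)\,\mathbb E[f(X)]-2\delta\,\mathrm{OPT}.$$

**Proof.** Fix $\mathbf q$. Let $S$ be the output, and let $b$ be the total number of bad picks.

For each $x\in X$, the runs on $A$ and $A+x$ have the same thresholds and the same picks. This is trivial for $x\in A$. If $x$ is rejected, then $\Delta(x\mid\emptyset)\le\Gamma$, since otherwise $x$ alone would meet the first threshold of the run on $A+x$ and would be picked. So the thresholds agree, and Lemma 1(c) applies to each scan in turn. Applying Lemma 1(b) to the run on $A+x$ now gives:

> (∗) Every $x\in X$ has gain at most $\Gamma$ initially. If scan $t$ ends with fewer than $k$ elements in the solution, then $x$ has gain at most $\tau_t$ from then on.

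Suppose $|S|<k$. By (1) and (∗), $f(X)-f(S)\le k\tau_L\le\Gamma/2$. Also $f(S)\ge\Gamma$, because for nonempty $A$ the first scan picks an element of gain $\Gamma$. Hence $f(S)\ge\frac23f(X)\ge(1-1/e)f(X)$.

Suppose $|S|=k$. Consider a good pick in scan $t$, made when the solution is $S'$. By (∗), every $x\in X$ has $\Delta(x\mid S')\le\tau_t/(1-\delta)$. By (1), the pick therefore gains at least

$$\tau_t\ge\frac{1-\delta}{k}\bigl(f(X)-f(S')\bigr).$$

There are $k-b$ good picks, and bad picks do not decrease the value. So

$$f(X)-f(S)\le\Bigl(1-\frac{1-\delta}k\Bigr)^{k-b}f(X)\le e^{-(1-\delta)(1-b/k)}f(X)\le\Bigl(\frac1e+\delta+\frac bk\Bigr)f(X),$$

where the last step uses that $e^{-z}$ is $1$-Lipschitz for $z\ge0$.

Since $f(X)\le\mathrm{OPT}$, both cases give

$$f(S)\ge(1-1/e)f(X)-(\delta+b/k)\,\mathrm{OPT}.$$

Each $\sigma_t$ is independent of the other inputs of scan $t$. Summing Lemma 1(d) over the scans gives $\mathbb E[b]\le\delta\,\mathbb E|S|\le\delta k$, and the lemma follows by taking expectations. ∎

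## 3 Greedy-Based Distributed Algorithms

**Motivation.** By Lemma 2, a machine competes with the optimal elements that it holds or would reject. It remains to show that these elements carry enough of the optimal value.

We measure this with additive weights, namely the greedy vector of Edmonds [10], which Mirrokni and Zadimoghaddam [14] also use in the distributed setting. Fix a nonempty optimal set $O=\{o_1,o_2,\dots\}$. Put $w(o_1)=f(\{o_1\})$ and $w(o_j)=\Delta(o_j\mid\{o_1,\dots,o_{j-1}\})$ for $j\ge2$. With $w(X)=\sum_{o\in X}w(o)$, we have

$$w\ge0,\qquad w(O)=\mathrm{OPT},\qquad f(X)\ge w(X)\quad\text{for all }X\subseteq O. \tag{2}$$

The equality telescopes. For the last inequality, add the elements of $X$ in index order and use submodularity and $f(\emptyset)\ge0$.

### 3.1 Randomized-DASH (R-DASH)

**Description.** Algorithm 3 is R-DASH on $\ell$ machines, with SG as its greedy procedure. The vectors $\mathbf q_0,\dots,\mathbf q_\ell$ are independent of each other and of the partition.

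> **Algorithm 3** R-DASH
>
> 1. Send each element to an independent, uniformly random machine. Let $\mathcal N_i$ be the part on machine $i$.
> 2. Machine $i$ computes $S_i\leftarrow\mathrm{SG}(\mathcal N_i,\mathbf q_i)$ and sends it to the primary machine.
> 3. The primary machine forms $C\leftarrow\bigcup_iS_i$ and computes $T\leftarrow\mathrm{SG}(C,\mathbf q_0)$.
> 4. Return the better set $V$ of $S_1$ and $T$.

**Theorem 1.** *Algorithm 3 uses one MR round, in which each machine sends at most $k$ elements. It always uses $O(\varepsilon^{-2}\log k\log n)$ adaptive rounds and $O(\varepsilon^{-1}n\log k)$ queries, and*

$$\mathbb E[f(V)]\ge\frac{1-1/e-\varepsilon}{2}\,\mathrm{OPT}.$$

**Proof.** The resource bounds follow from Section 2.3, since $\sum_i|\mathcal N_i|=n$ and $|C|\le n$.

Let $O_1=O\cap\mathrm{Rej}(\mathcal N_1,\mathbf q_1)$ and $O_2=O\cap C$. For $o\in O$, the set $\mathcal N_i+o$ does not depend on where $o$ is sent, and its distribution is the same for every $i$. Therefore

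$$\Pr[o\in O_2]=\sum_{i=1}^{\ell}\frac1\ell\,\Pr[o\in\mathrm{SG}(\mathcal N_i+o,\mathbf q_i)]=\Pr[o\notin O_1]. \tag{3}$$

By (2) and (3),

$$\mathbb E[f(O_1)+f(O_2)]\ge\mathbb E[w(O_1)+w(O_2)]=\mathrm{OPT}.$$

Apply Lemma 2 to $(A,X)=(\mathcal N_1,O_1)$ conditionally on $\mathcal N_1$, and to $(A,X)=(C,O_2)$ conditionally on $C$. Adding the two bounds gives

$$2\,\mathbb E[f(V)]\ge\mathbb E[f(S_1)+f(T)]\ge(1-1/e-4\delta)\,\mathrm{OPT}\ge(1-1/e-\varepsilon)\,\mathrm{OPT}.\qquad∎$$

This completes the proof of the main theorem. The rest of the paper treats the two variants.

### 3.2 Greedy-DASH (G-DASH)

**Description.** G-DASH repeats the distributed step and gives every machine the elements selected so far. This scheme, and the averaging over rounds in its analysis, come from [4, 12].

> **Algorithm 4** G-DASH
>
> 1. Set $C_0\leftarrow\emptyset$ and $R\leftarrow\lceil1/\varepsilon\rceil$.
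> 2. For $r=1,\dots,R$, with fresh randomness:
>    - partition $\mathcal N$ into $\mathcal N_{r,1},\dots,\mathcal N_{r,\ell}$ as in Algorithm 3;
>    - on machine $i$, compute $S_{r,i}\leftarrow\mathrm{SG}(\mathcal N_{r,i}\cup C_{r-1},\mathbf q_{r,i})$;
>    - set $C_r\leftarrow C_{r-1}\cup\bigcup_iS_{r,i}$.
> 3. Return the best set $V$ among the $S_{r,i}$.

**Theorem 2.** *Algorithm 4 uses $O(1/\varepsilon)$ MR rounds, each with $O(\varepsilon^{-2}\log k\log n)$ adaptive rounds, and*

$$\mathbb E[f(V)]\ge(1-1/e-\varepsilon)\,\mathrm{OPT}.$$

**Proof.** Let $X_r=O\cap\bigl(C_{r-1}\cup\mathrm{Rej}(\mathcal N_{r,1}\cup C_{r-1},\mathbf q_{r,1})\bigr)$. For every $o\in O$,

$$\Pr[o\notin X_r]=\Pr[o\in C_r\setminus C_{r-1}].$$

Indeed, condition on the earlier rounds. If $o\in C_{r-1}$, both events are impossible. Otherwise the identity is the calculation (3).

The events on the right are disjoint for different $r$, so $\sum_r\Pr[o\in X_r]\ge R-1$. By (2), $\sum_r\mathbb E[f(X_r)]\ge(R-1)\mathrm{OPT}$. Lemma 2 then gives

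$$\mathbb E[f(V)]\ge\frac1R\sum_{r=1}^R\mathbb E[f(S_{r,1})]\ge\bigl((1-1/e)(1-\varepsilon)-2\delta\bigr)\mathrm{OPT}\ge(1-1/e-\varepsilon)\,\mathrm{OPT}.$$

The resource bounds follow from Section 2.3. ∎

The total adaptivity is $O(\varepsilon^{-3}\log k\log n)$, compared with $O(\varepsilon^{-5}\log k\log n)$ in [7]. The preprint [8] states its Theorem 2 twice, with differing and smaller powers of $1/\varepsilon$. We count all $\lceil1/\varepsilon\rceil$ successive greedy calls and do not claim those smaller totals.

## 4 Threshold-Based Distributed Algorithm

**Motivation.** The factor $\log k$ in the adaptivity comes from using the thresholds one after another. A single well-chosen threshold already gives ratio $3/8$, and all guesses for it can be tried in parallel, as in [1, 13].

### 4.1 Threshold-DASH (T-DASH)

**Description.** As in [8], the primary machine extends the solution of one randomly chosen machine. Besides using SCAN, our version partitions the data, so that no element is duplicated. It also takes all thresholds from the common grid $G=\{(1-\delta)^j:j\in\mathbb Z\}$. The orderings $\sigma_0,\dots,\sigma_\ell$, the partition and the choice of machine are independent.

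> **Algorithm 5** T-DASH
>
> 1. Partition $\mathcal N$ as in Algorithm 3.
> 2. On machine $i$:
>    - set $m_i\leftarrow\max_{x\in\mathcal N_i}f(\{x\})$, with $m_i=0$ if $\mathcal N_i=\emptyset$;
>    - for $\tau\in G\cap[m_i/(4k),m_i]$ in parallel, compute $S_{i,\tau}\leftarrow\mathrm{SCAN}(\mathcal N_i,\emptyset,\tau,\sigma_i)$;
>    - send $m_i$ and these sets to the primary machine. For all other $\tau$, let $S_{i,\tau}=\emptyset$.
> 3. On the primary machine:
>    - set $m\leftarrow\max_im_i$ and choose a uniformly random machine $I$;
>    - for $\tau\in G\cap[m/(4k),m]$ in parallel, compute $T_\tau\leftarrow\mathrm{SCAN}(\bigcup_iS_{i,\tau},S_{I,\tau},\tau,\sigma_0)$.
> 4. Return the best set $V$ among the $T_\tau$, or $\emptyset$ if $m=0$.

**Theorem 3.** *Algorithm 5 uses one MR round and $O(\varepsilon^{-1}\log n)$ adaptive rounds. Each machine sends $O(\varepsilon^{-1}k\log k)$ elements, and*

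$$\mathbb E[f(V)]\ge(3/8-\varepsilon)\,\mathrm{OPT}.$$

**Overview of Proof.** An optimal element is lost only if machine $I$ would take it and its own machine does not. This has probability at most $1/4$. A threshold near $\mathrm{OPT}/(2k)$ then yields three quarters of $\mathrm{OPT}/2$.

**Proof.** Each machine tries $O(\varepsilon^{-1}\log k)$ thresholds in parallel, so the resource bounds follow from Lemma 1(a).

We have $m\le\mathrm{OPT}\le km$, and we may assume $m>0$. Fix $\tau\in G$ with

$$(1-\delta)\,\mathrm{OPT}/2<k\tau\le\mathrm{OPT}/2.$$

Then $m/(4k)\le\tau\le m$, so $T=T_\tau$ is computed. Moreover, $S_{i,\tau}=\mathrm{SCAN}(\mathcal N_i,\emptyset,\tau,\sigma_i)$ for every $i$: either machine $i$ tried $\tau$, or $\tau>m_i$ and both sides are empty.

Say that machine $i$ *would take* $o\in O$ if $o\in\mathrm{SCAN}(\mathcal N_i+o,\emptyset,\tau,\sigma_i)$. Call $o$ *lost* if machine $I$ would take it but its own machine would not. Condition on the orderings and on the locations of all elements other than $o$. This fixes which machines would take $o$; let $a$ be their fraction. Machine $I$ and the machine of $o$ are still independent and uniform, so $o$ is lost with probability $a(1-a)\le1/4$.

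By (2), $\sum_{o\in O}\max\{w(o)-\tau,0\}\ge\mathrm{OPT}-k\tau\ge k\tau$. Scaling these terms down gives fixed weights $u$ with

$$0\le u(o)\le\max\{w(o)-\tau,0\},\qquad u(O)=k\tau.$$

Let $X$ consist of the elements $o\in O$ that have $u(o)>0$ and are not lost. Let $b$ count the bad picks in the two scans that build $T$. We claim that, in every outcome,

$$f(T)\ge u(X)-\tau b. \tag{4}$$

If $|T|=k$, then $f(T)\ge\tau(k-b)$, which implies (4). Suppose $|T|<k$. Each $o\in X$ is either a candidate of the second scan or an element that machine $I$ would not take. In the first case, $\Delta(o\mid T)\le\tau$ by Lemma 1(b). In the second, $\Delta(o\mid T)\le\Delta(o\mid S_{I,\tau})\le\tau$ by Lemma 1(c) and (b). Hence (1) and (2) give $f(T)\ge w(X)-\tau|X|\ge u(X)$, which proves (4).

Finally, $\mathbb E[u(X)]\ge\frac34k\tau$, and Lemma 1(d) applied to the two scans gives $\mathbb E[b]\le\delta k$. Therefore

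$$\mathbb E[f(V)]\ge\Bigl(\frac34-\delta\Bigr)k\tau\ge\Bigl(\frac34-\delta\Bigr)\frac{1-\delta}2\,\mathrm{OPT}\ge\Bigl(\frac38-\varepsilon\Bigr)\mathrm{OPT}.\qquad∎$$

## 5 Conclusion

Testing each element against a slightly outdated solution gives a threshold procedure that is consistent and parallel by construction. Its only cost is that, in expectation, a $\delta$-fraction of the budget is spent on bad picks. This suffices for the main theorem of [8], with resource bounds that hold in every run.

There are two limitations. The ratio of SG on a single machine holds in expectation, whereas that of the procedure in [6] holds with high probability. This costs nothing here, because the distributed theorems concern expectations. We also make no claim about the original subroutine of [8], or about how SCAN compares with it in practice.

## A MapReduce and Adaptivity Conventions

There are $\ell$ machines, which know $n$, $k$ and $\varepsilon$. Each machine can query $f$ on subsets of the elements that it holds.

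We count MR rounds as in [8]. One round distributes the data, computes locally, and gathers the results on a primary machine for post-processing. References [7, 13] count this as two rounds. In Algorithm 3, a machine holds $n/\ell$ elements in expectation and the primary machine receives at most $k\ell$, exactly as in [8].

An adaptive round is a batch of polynomially many queries that depend only on the answers from earlier batches. Queries made at the same time on different machines belong to the same batch.
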